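# Learning Schema Mappings with Hidden Relations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schema mappings are often specified with auxiliary relations that occur in neither the source nor the target. A learner that sees only data examples has to invent these relations. We show that this can be done efficiently with membership and equivalence queries, for two classes of mappings that allow recursion, disjunction and negation. The visible schema is fixed and our learners are randomized. Size is measured by the number N of *labels*, the states that an element or a small tuple can be in. This number can be exponential in the number of hidden relations.

If the hidden relations are unary and the constraints are biconnected and of bounded size, the mapping is exactly learnable in time polynomial in N and the size of the counterexamples. This class contains all finite-domain constraint satisfaction problems and, in normal form, all connected MMSNP sentences of bounded width. If the constraints are universal and guarded, the hidden relations need not be unary. The mapping can then be learned exactly on all examples with at most m elements, in time polynomial in N and m, from at most N counterexamples. Both classes are also efficiently PAC learnable with membership queries. Under a standard cryptographic assumption, PAC learnability is lost if key constraints are added or if size is measured by program length.

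**Keywords:** Schema mappings, exact learning, predicate invention, constraint satisfaction, Datalog

## 1. INTRODUCTION

A schema mapping specifies which target instances are solutions for which source instances. Ten Cate, Dalmau and Kolaitis [8] treated the recovery of a mapping from its behavior as a learning problem. They proved that GAV mappings are learnable in polynomial time with membership and equivalence queries. Their motivating scenario was a system that can be run but whose specification is unavailable.

In a GAV mapping, every relation of the specification can be seen in the data examples. A running system may well have internal tables. Consider the following constraints, with universal quantifiers omitted:

$$
\begin{aligned}
\mathit{Sanctioned}(y)&\to \mathit{Risky}(y)\\
\mathit{Supplies}(x,y)\wedge \mathit{Risky}(x)&\to \mathit{Risky}(y)\\
\mathit{Order}(o,c,y)\wedge \mathit{Risky}(y)&\to \mathit{Audit}(c,y)\vee \mathit{Block}(c,y)\\
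\mathit{Order}(o,c,y)\wedge \mathit{Audit}(c,y)&\to \mathit{Review}(o)\\
\mathit{Order}(o,c,y)\wedge \mathit{Block}(c,y)&\to \mathit{Cancel}(o).
\end{aligned}
$$

Here *Review* and *Cancel* are target relations, while *Risky*, *Audit* and *Block* are *hidden*. A data example is positive if some interpretation of the hidden relations satisfies the constraints. The learner is told neither their names nor their contents. In inductive logic programming, this is the problem of predicate invention [16].

There are reasons to expect it to be intractable. With hidden relations, a single fixed mapping can have an NP-complete set of positive examples. Moreover, on examples that encode words, hidden unary relations describe runs of nondeterministic automata, which are cryptographically hard to learn even with membership queries [4]. We show that membership queries about *arbitrary databases* overcome both obstacles.

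We represent mappings by *templates*, which are to constraints what automata are to logical formulas. A template lists N labels and the ways in which they may be combined. Guarded constraints with p hidden relations need at most $2^{O(p)}$ labels, however many constraints there are. In all our results, the visible schema is fixed, the learner is given the bound N, and it may use randomness and fail with a prescribed small probability. A hypothesis is *sound* if it accepts no negative example.

Our first result concerns *monadic templates of width k*. These label the elements of an example and constrain its biconnected parts with at most k elements.

**THEOREM A.** *For every fixed k, monadic templates of width k are exactly learnable with membership and equivalence queries, in time polynomial in N and the size of the largest counterexample. All hypotheses are sound, and the output has the minimum number of labels.*

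In particular, every finite-domain constraint satisfaction problem can be reconstructed, in time polynomial in its domain size, from satisfiability answers and counterexamples. The theorem also covers connected MMSNP, and hence mappings given by connected monadic disjunctive Datalog rules with at most k variables, in time polynomial in the size of their normal form.

Our main result removes the restriction to unary hidden relations. It concerns universal constraints in which one atom guards all the variables, as in the example above.

**THEOREM B.** *Given N and m, a guarded template with at most N labels can be learned exactly on the examples with at most m elements, with membership and equivalence queries, in time polynomial in N and m. The learner receives at most N counterexamples. Its hypotheses are guarded templates with $O(Nm^r)$ labels, where r is the largest visible arity, and they are sound on examples of every size.*

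Several features of these results cannot be dropped.

**THEOREM C.** *Let the visible schema consist of a binary relation E and three unary relations.*

1. *Exact learning of monadic templates of width 2 with membership queries alone takes $2^{\Omega(N)}$ queries.*
2. *Assume that inverting RSA is intractable. Consider hypotheses that can be evaluated in polynomial time on paths, as templates can. With such hypotheses, there is no polynomial-time PAC learner for*

   a. *monadic templates of width 2, without membership queries;*

   b. *monadic templates of width 2 together with the two key constraints on E, even with membership queries;*

   c. *guarded monadic Datalog programs measured by their length, even with membership queries.*

Evaluating our hypotheses is NP-hard, so the usual passage from exact to PAC learning would need an NP oracle, as discussed in [8]. Our algorithms avoid it.

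**THEOREM D.** *Monadic templates of fixed width and guarded templates are efficiently PAC learnable with membership queries, using sound templates as hypotheses. For guarded templates, $O((N/\epsilon)\log(2N/\delta))$ random examples suffice, whatever their size.*

The algorithm of [8] takes direct products of negative examples and deletes facts. Ours is its dual: it takes disjoint unions of positive examples and merges their parts. The difficulty lies in deciding whether a merge is safe. After tuples have been merged, the result is no longer a database, since it has several distinct versions of one tuple. Our main technical contribution is a random database of polynomial size that simulates such an object. Its analysis uses an entropy argument in place of Ramsey's theorem, which would require databases of at least exponential size.

## 2. PRELIMINARIES

### 2.1 Databases and data examples

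A *structure* consists of a finite universe and a set of facts. We write $A\to B$ if there is a homomorphism from A to B, and $A\oplus B$ for the disjoint union. We write $|A|$ for the number of elements of A, and $\|A\|$ for the number of elements and facts. The *Gaifman graph* joins two elements if they occur in a common fact.

Fix a source schema $\mathbf S$ and a target schema $\mathbf T$. We view a data example as one structure over the *visible schema* $\mathbf V=\mathbf S\cup\mathbf T$, with an explicit universe. Relations have positive arity, and r is the largest arity in $\mathbf V$. A *mapping with hidden relations* is a finite set of constraints over $\mathbf V$ and further relation symbols. A data example is *positive* if the further symbols can be interpreted over its universe so that the constraints hold.

Let $[j]=\{1,\dots,j\}$. We regard a tuple as a function on $[j]$. If $\mathbf a$ is an injective tuple in D, then $D[\mathbf a]$ is the substructure induced by $\mathbf a$, transported to $[j]$. A set is *guarded* if it is a singleton or a nonempty subset of the elements of a fact. A *guarded tuple* is an injective enumeration of a guarded set.

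### 2.2 Guarded templates

A *guarded template* B is a finite set of labels. Each label b has

- an arity $j\in[r]$;
- a *visible part* $\mathrm{vis}(b)$, which is a $\mathbf V$-structure on $[j]$;
- for each injection $f:[i]\to[j]$ with $i\ge1$, a *restriction* $b|f$, which is a label of arity i.

We require that $b|\mathrm{id}=b$, that $(b|f)|g=b|(f\circ g)$, and that $\mathrm{vis}(b|f)=\mathrm{vis}(b)[f]$. A *labeling* of D assigns to each guarded tuple $\mathbf a$ a label $\lambda(\mathbf a)$ such that

$$\mathrm{vis}(\lambda(\mathbf a))=D[\mathbf a]\qquad\text{and}\qquad \lambda(\mathbf a\circ f)=\lambda(\mathbf a)|f .$$

The template *accepts* D if D has a labeling. If the universe is linearly ordered, it suffices to label the increasing tuples and to check the increasing injections f. The other labels are then obtained by permutation.

A *guarded constraint* has the form $\forall\mathbf x(\alpha(\mathbf x)\to\psi(\mathbf x))$. Here $\psi$ is quantifier-free, and $\alpha$ is a relational atom, or $x=x$, that contains all the variables.

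**LEMMA 2.1.** *A mapping given by guarded constraints with $p\ge1$ hidden relations of arity at most r is defined by a guarded template with $2^{O(p)}$ labels.*

PROOF. Take as labels the structures on $[j]$, for $j\le r$, over the visible and hidden relations that satisfy the constraints. Restrictions are induced substructures. An interpretation of the hidden relations that satisfies the constraints yields a labeling. Conversely, a labeling consistently determines the hidden facts on guarded sets, and we add no other hidden facts. Every match of a guard then lies in a guarded set, where the constraints hold. □

Conversely, a guarded template can be expressed by polynomially many guarded constraints, using one hidden relation per label.

### 2.3 Monadic templates

Fix $k\ge2$. A *block* is a $\mathbf V$-structure on $[j]$, with $1\le j\le k$, whose Gaifman graph is connected and has no cut vertex. The *block schema* has a j-ary relation $R_F$ for every block F on $[j]$. For a data example D, let $D^*$ be the structure on the same universe that contains $R_F(\mathbf a)$ whenever $\mathbf a$ is injective and $D[\mathbf a]=F$.

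A *monadic template of width k* is a structure B over the block schema in which every element, or *label*, belongs to exactly one unary relation. It *accepts* D if $D^*\to B$. For instance, if $k\ge r$, then the constraint satisfaction problem $\{D: D\to C\}$ has a monadic template with $O(|C|)$ labels.

A *connected MMSNP sentence of width k* asserts that there are hidden unary relations for which finitely many forbidden conjunctions have no match. Each conjunction has at most k variables and consists of visible atoms and possibly negated hidden atoms. Its variables are connected through its visible atoms. The following normal form is due to Feder and Vardi [11].

**LEMMA 2.2.** *Every connected MMSNP sentence of width k is defined by a monadic template of width k.*

PROOF. Suppose that a forbidden conjunction has a cut variable x. Write it as $\gamma_1\wedge\gamma_2$, where the two parts are connected, have fewer variables, and share only x. Replace it by $\gamma_1\wedge\neg U(x)$ and $\gamma_2\wedge U(x)$, with U a new hidden relation. If a conjunction has no cut variable, forbid its injective matches, and process separately the conjunctions obtained by identifying two of its variables.

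This process terminates. In the end, only injective matches of conjunctions without cut variables are forbidden, and every such match spans a block. Take as labels the one-element blocks expanded with hidden relations that contain no forbidden match. Let $R_F$ list the labelings of F that contain none. □

Complementing the target relations is a polynomial-time bijection on data examples, so it does not affect learnability. Consider a rule whose body consists of source and hidden unary atoms, and whose head is a disjunction of target and hidden unary atoms. After complementation, the rule becomes a forbidden conjunction. Hence Lemma 2.2 applies to such rules when they are connected through their visible atoms. The normal form may be much larger than the rules.

### 2.4 Learning models

The learner is given an upper bound N on the number of labels of a *goal* template B. A *membership query* asks whether B accepts a given example. An *equivalence query* submits a template, and the answer is either "yes" or an example on which it disagrees with B [3]. In learning *on examples with at most m elements*, equivalence queries refer to those examples only, while membership queries are unrestricted.

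A *PAC learner* [22] receives labeled examples drawn from an unknown distribution and must output a hypothesis with error at most $\epsilon$.

All learners may fail with probability $\delta$. A learner is *efficient* if, at every moment, the time it has used is polynomial in its parameters (N, $1/\delta$, and m or $1/\epsilon$ where they apply) and in the size of the largest example received so far.

### 2.5 Related work

The algorithm of [8] was implemented in [10]. Later work showed that c-acyclic conjunctive queries are learnable with membership queries alone [7], and that GAV mappings are PAC learnable with membership queries and no NP oracle [9]. These results, like those on learning ontologies in [13], concern visible relations. They allow constraints of unbounded size, so our theorems do not subsume them.

Hidden states are learned by the classical algorithms for deterministic word and tree automata [2, 19], and distributional methods extend to restricted graph grammars [20]. The closest result to Theorem A that we know is that of Labai and Makowsky [15]. They learn rigid partition functions from their numerical values, whereas our queries return a single bit.

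Greedy merging is familiar from grammatical inference [17] and from the reduction of search to decision for graph coloring. Section 4 is a quantitative form of the sparse incomparability construction of Feder and Vardi [11], which Kun derandomized for fixed templates [14]. Section 5 uses the known idea of obtaining approximate independence by conditioning on a sample. That idea appears in work on exchangeable arrays [1], regularity lemmas [12, 21], correlation rounding [18] and de Finetti theorems [6]. Our argument has the additional task of labeling, at the same time, versions of a tuple that never coexist in a database.

## 3. LEARNING BY MERGING

Both learners use the same subroutine. Let B be a finite structure unknown to the learner. Let $\mathcal K$ be a class of finite structures that contains the empty structure and is closed under disjoint unions. Suppose that certain pairs of distinct elements, recognizable in polynomial time, are called *mergeable*, and that the following hold.

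- **(M1)** Identifying a mergeable pair in a member of $\mathcal K$ gives a member of $\mathcal K$.
- **(M2)** Every non-injective homomorphism from a member of $\mathcal K$ to B identifies some mergeable pair.

A *test* asks whether $A\to B$ for a given $A\in\mathcal K$. We call A *reduced* if $A\to B$ and every homomorphism from A to B is injective.

```
Absorb(A, C):
    A' := A ⊕ C
    while A' has a mergeable pair {a, a'} with A'/(a = a') → B do
        A' := A'/(a = a')
    return A'
```

*Figure 1: Adding a positive example to the hypothesis*

**LEMMA 3.1.** *Let $A,C\in\mathcal K$, where A is reduced and $C\to B$. Then* `Absorb`$(A,C)$ *makes at most $(|A|+|C|)^3$ tests, and its result $A'$ has the following properties.*

1. *$A'$ is reduced, $C\to A'$, and A maps injectively to $A'$.*
2. *$\|A\|\le\|A'\|\le\|B\|$.*
3. *If $\|A'\|=\|A\|$, then $A'\cong A$, and hence $C\to A$.*

PROOF. Each iteration removes one element, which bounds the number of tests. Throughout the loop, $A\oplus C\to A'\to B$. At the end, a non-injective homomorphism $A'\to B$ would permit another iteration, by (M2). So $A'$ is reduced, and $\|A'\|\le\|B\|$. The composite $A\to A'\to B$ is injective because A is reduced, so $A\to A'$ is injective. If $\|A\|=\|A'\|$, this map is onto both elements and facts. □

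We say that the call *grows* A if $\|A'\|>\|A\|$.

It remains to implement tests. We will give procedures that make one membership query, always answer "yes" if $A\to B$, and otherwise answer "yes" with probability at most 1/2. Suppose that an error-free run makes at most Q tests. Repeating each test $\lceil\log(Q/\delta)\rceil$ times makes the run error-free with probability at least $1-\delta$. The learner gives up if it exceeds the time bound of an error-free run. We therefore analyze error-free runs only.

## 4. HIDDEN UNARY RELATIONS

Let B be a monadic template of width k with at most N labels. Let $\mathcal K$ consist of the structures A over the block schema with the following two properties.

- Every element belongs to exactly one unary relation.
- If $R_F(\mathbf a)$ holds, f is injective, and $F[f]$ is a block, then $R_{F[f]}(\mathbf a\circ f)$ holds.

Every $D^*$ belongs to $\mathcal K$. Two elements are mergeable if they belong to the same unary relation. Conditions (M1) and (M2) are immediate.

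**LEMMA 4.1.** *Given $A\in\mathcal K$ and N, one can generate in polynomial time a random data example X with the following properties. If $A\to B$, then B accepts X. Otherwise, B accepts X with probability at most 1/2.*

PROOF. Let $t\ge1$ bound the number of non-unary facts of A. Put $d=16kN^k$ and $n=4k(tdk^2)^k$. Take disjoint sets $V_a$ of size n, for $a\in A$. For every non-unary fact $R_F(a_1,\dots,a_j)$, draw $dn$ tuples independently and uniformly from $V_{a_1}\times\dots\times V_{a_j}$.

A *short cycle* is a cyclic sequence of g different draws, with $1\le g\le k$, together with two different positions in each draw, called its entry and exit. The element at each exit must equal the element at the next entry. The expected number of short cycles is at most

$$\sum_{g=1}^k (tdnk^2)^g\,n^{-g}\le n/4 .$$

Delete one draw from each short cycle. With probability at least 3/4, fewer than n draws are deleted. No surviving tuple repeats an element, and no two of them share two elements.

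The universe of X is $\bigcup_a V_a$. Each element of $V_a$ receives the facts of the one-element block of a. Each surviving tuple drawn for a fact $R_F(\mathbf a)$ receives a copy of F. Since $A\in\mathcal K$, these prescriptions agree on single elements, so each surviving tuple induces exactly its block.

Every edge of the Gaifman graph of X lies in a unique surviving tuple. A cycle of length at most k whose edges are not all in one tuple would give a short cycle. In a block with at least three elements, any two edges lie on a common cycle. Hence every block of X is a single element or lies within one surviving tuple. Since $A\in\mathcal K$, the map that sends $V_a$ to a is a homomorphism $X^*\to A$. This proves the first claim.

For the second claim, fix a non-unary fact $R_F(a_1,\dots,a_j)$ and sets $U_i\subseteq V_{a_i}$ of size at least $n/N$. The expected number of its draws in $U_1\times\dots\times U_j$ is at least $16kn$. By the Chernoff bound, there are more than $8kn$ such draws, except with probability $e^{-2kn}$. There are at most $t2^{kn}$ choices of the fact and the sets, and $t2^{kn}e^{-2kn}\le1/4$. So, with probability at least 1/2, every such product contains a surviving draw for its fact.

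Suppose that this event occurs and that $h:X^*\to B$. Send each $a\in A$ to a most frequent value of h on $V_a$. This map preserves unary facts, and the surviving draws show that it preserves the other facts. Hence $A\to B$. □

**PROOF OF THEOREM A.** Choose B to have the fewest labels among the templates for the goal. Start with A empty, and repeatedly submit A as a hypothesis. Since $A\to B$, the hypothesis is sound. So a counterexample D satisfies $D^*\to B$ and $D^*\not\to A$. Replace A by `Absorb`$(A,D^*)$, using Lemma 4.1 for the tests.

By Lemma 3.1, each counterexample grows A. There are therefore at most $\|B\|=O(N^k)$ counterexamples, and each is processed in polynomial time. The final hypothesis is reduced, so it has at most $|B|$ labels. □

## 5. HIDDEN RELATIONS OF HIGHER ARITY

The direct analogue of Lemma 4.1 fails for guarded templates. Take one visible ternary relation, and require a hidden c-coloring of pairs in which no fact on three distinct elements is monochromatic. This template has $O(c^3)$ labels. It accepts every example with at most $2^c$ elements: name the elements by bit strings and color each pair by the first position in which they differ. Yet it rejects some example, by Ramsey's theorem. No query of polynomial size can reveal that the hypothesis accepting everything is unsound.

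We avoid this problem by naming the elements of every counterexample by numbers in $[m]$, and merging only tuples that carry the same names.

### 5.1 Complexes

A *complex* over $[m]$ is a finite set of *cells*. A cell a has

- a *support* $\sigma\subseteq[m]$, with $1\le|\sigma|\le r$;
- a *diagram*, which is a $\mathbf V$-structure on $\sigma$;
- for each nonempty $\tau\subseteq\sigma$, a *face* $a|\tau$, which is a cell with support $\tau$ and the induced diagram.

We require $a|\sigma=a$ and $(a|\tau)|\tau'=a|\tau'$. Different cells may have the same support. We view a complex as a structure whose elements are its cells, with unary relations for supports and diagrams and a binary relation for faces. Thus homomorphisms preserve supports, diagrams and faces.

We use three translations.

- A data example D with universe contained in $[m]$ gives a complex $\widehat D$, with one cell for each guarded set.
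- A guarded template B gives a complex $B_m$. Its cells are the pairs $(\sigma,b)$, where b is a label of arity $|\sigma|$, read as a label for the increasing enumeration of $\sigma$. Faces are given by restriction. Then B accepts D if and only if $\widehat D\to B_m$. Also, $|B_m|\le Nm^r$.
- A complex A gives a guarded template $\mathrm{tp}(A)$. Its labels are the pairs of a cell and an enumeration of its support, and its restrictions are given by faces. If $\widehat D\to A$, then $\mathrm{tp}(A)$ accepts D.

A homomorphism $A\to B_m$ induces a map from the labels of $\mathrm{tp}(A)$ to those of B that preserves visible parts and restrictions. In that case, $\mathrm{tp}(A)$ is sound on examples of every size.

Call a cell *anchored* if its support is a singleton or is the set of elements of a fact in its diagram. Let $\mathcal K$ be the class of complexes in which every cell is a face of an anchored cell. It contains every $\widehat D$. Two cells are mergeable if they have the same support, the same diagram and the same proper faces.

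Condition (M1) is clear. For (M2), with $B_m$ as the unknown structure, take two distinct cells that have the same image and whose support is as small as possible. Their corresponding proper faces have the same images, so they coincide by minimality.

### 5.2 The test

Let $A\in\mathcal K$ have $t\ge1$ cells. Consider the grid $[m]\times[n]$, with m *rows* and n *columns*. A *point* is a set of at most r grid elements, no two in the same row. Its support is the set of its rows. We write $x|\tau$ for the part of x in the rows $\tau$.

For every nonempty point x, choose a cell $\chi(x)\in A$ independently and uniformly. Call x *active* if $\chi(x)$ has the same support as x, and $\chi(x|\tau)=\chi(x)|\tau$ for every nonempty subset $\tau$ of that support. Nonempty subsets of active points are active.

The data example $X_\chi$ has as its universe the grid elements that form active singletons. For every active point x, it contains the diagram of $\chi(x)$, copied onto x. It can be generated in time polynomial in m, n and t. (If only fair coins are available, first pad A with copies of a singleton cell so that t is a power of two. This does not affect whether $A\to B_m$.)

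**LEMMA 5.1.** *Every guarded set of $X_\chi$ is an active point, and every active point x induces the diagram of $\chi(x)$. If $A\to B_m$, then B accepts $X_\chi$.*

PROOF. Every fact lies within an active point, which gives the first claim. Suppose that a fact with element set $y\subseteq x$ was contributed by an active point $x'$. Then it belongs to the diagram of $\chi(y)$, which is a face of both $\chi(x')$ and $\chi(x)$. This gives the second claim. Finally, let $\varphi:A\to B_m$. Order the grid by rows first, and label the increasing enumeration of each guarded set x according to $\varphi(\chi(x))$. □

### 5.3 Decoding a labeling

For the converse, we must turn labelings of $X_\chi$ into a labeling of all the cells of A. We do this one dimension at a time. The label of a tuple is drawn at random, given some bounded information attached to its faces. This information must be rich enough to make different tuples almost independent. It must also be too short to reveal which cell $\chi$ has placed on the tuple. The same information on the faces can then be reused for every version of the tuple.

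Below, H denotes Shannon entropy, and logarithms are in base 2.

Let $0\le j\le r$. A *j-array of b bits* is a jointly distributed family of random variables $Y(x)$, indexed by the points with at most j elements, including the empty point. It must satisfy the following conditions.

- **(Y1)** $Y(x)$ ranges over a set of at most $2^b$ values that depends only on the support of x. For $x\neq\emptyset$, it has a designated component $\chi(x)\in A$.
- **(Y2)** The joint distribution is invariant under permuting the columns, separately in each row.
- **(Y3)** For any L distinct nonempty points, the joint entropy of their $\chi$-components is at least $L\log t-1$.

Write $Y_\sigma$ and $\chi_\sigma$ for the values at the point $\sigma\times\{1\}$. Let $F_j(\rho)$ be the set of subsets of $\rho$ with at most j elements. For a cell c with support $\rho$, define a measure

$$
\nu_c(y)=t^{|F_j(\rho)|-1}\cdot\Pr\Big[(Y_\tau)_{\tau\in F_j(\rho)}=y\ \text{ and }\ \chi_\tau=c|\tau\text{ for all nonempty }\tau\in F_j(\rho)\Big].
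$$

Up to normalization, this is what the array looks like at an occurrence of the faces of c. We add a dummy cell $\emptyset$ with empty support, and put $c|\emptyset=\emptyset$.

**LEMMA 5.2.** *For each $j\le r$ there is a polynomial $p_j$, depending only on j and r, with the following property. Let $0<\epsilon\le1$, and let Y be a j-array of b bits on $n\ge p_j(m,t,b,1/\epsilon)$ columns. Then there are jointly distributed random variables $Z_a$, one for each cell a with support of size at most j, such that for every cell c of A, with support $\rho$,*

$$\big\|\,\mathrm{law}\big((Z_{c|\tau})_{\tau\in F_j(\rho)}\big)-\nu_c\,\big\|_1\le j\epsilon .$$

PROOF. We use induction on j. For $j=0$, let $Z_\emptyset$ have the distribution of $Y(\emptyset)$. For $j\ge1$, put

$$\eta=\frac{\epsilon^2}{2^{r+2}\,t^{2^{r+1}}},\qquad s_0=\lfloor bm^r/\eta\rfloor,\qquad b'=b\,(ms_0+1)^r .$$

Choose the polynomial $p_j$ large enough that

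$$n\ \ge\ s_0+2+(1+2^rb')/\eta+p_{j-1}(m,t,b',1/\epsilon).$$

*Step 1: Choosing a sample.* Let $S_s$ be the set of grid elements in the last s columns. For a j-element set $\sigma\subseteq[m]$, define two families of variables:

- $\partial^s_\sigma$ consists of all $Y(x)$ with $x\subseteq(\sigma\times\{1\})\cup S_s$ and $x\ne\sigma\times\{1\}$;
- $\Gamma^s_\sigma$ consists of all $Y(x)$ with $x\subseteq([m]\times\{1\})\cup S_s$ and $x\ne\sigma\times\{1\}$.

Let $e_\sigma(s)=H(Y_\sigma\mid\partial^s_\sigma)$. This is a non-increasing function of s with values in $[0,b]$. There are at most $m^r$ sets $\sigma$. So, by telescoping, some $s\le s_0$ satisfies

$$\sum_\sigma\big(e_\sigma(s)-e_\sigma(s+1)\big)\le\eta .$$

Fix this s and drop it from the notation.

Given $\sigma$, exchange columns 1 and $n-s$ in every row outside $\sigma$. This fixes $\sigma\times\{1\}$ and carries the points indexing $\Gamma_\sigma$ to points indexing $\partial_\sigma^{s+1}$. By (Y2), it follows that $H(Y_\sigma\mid\Gamma_\sigma)\ge e_\sigma(s+1)$. Hence

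$$H(Y_\sigma\mid\partial_\sigma)-H(Y_\sigma\mid\Gamma_\sigma)\le\eta. \tag{1}$$

*Step 2: Lowering the dimension.* Let $n'=n-s$. For a point y in the first $n'$ columns with $|y|\le j-1$, let

$$Y'(y)=\big(Y(y\cup w)\big)_w ,$$

where w ranges over the subsets of $S_s$ for which $y\cup w$ is a point with at most j elements. The entry for $w=\emptyset$ is $Y(y)$, and it supplies the component $\chi(y)$. Then $Y'$ is a $(j-1)$-array of $b'$ bits on $n'$ columns. Moreover,

$$\partial_\sigma=(Y'_\tau)_{\tau\subsetneq\sigma}.$$

*Step 3: The faces do not reveal the cell.* Fix a j-element set $\sigma$, and consider only the first $n'$ columns. Let U be the family of all $Y'(y)$ for which the support of y is a proper subset of $\sigma$. Then $H(U)\le2^r(n')^{j-1}b'$. There are $(n')^j$ points x with support $\sigma$. By (Y3), subadditivity of entropy and (Y2),

$$
\begin{aligned}
(n')^j\log t-1&\le H(U)+\sum_xH(\chi(x)\mid U)\\
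&\le 2^r(n')^{j-1}b'+(n')^j\,H(\chi_\sigma\mid\partial_\sigma).
\end{aligned}
$$

Since $n'\ge(1+2^rb')/\eta$, we obtain

$$\log t-H(\chi_\sigma\mid\partial_\sigma)\le\eta. \tag{2}$$

*Step 4: Decoding.* Let $\kappa_\sigma(\cdot\mid u,a)$ be the conditional distribution of $Y_\sigma$ given $\partial_\sigma=u$ and $\chi_\sigma=a$. If this condition has probability zero, choose the distribution arbitrarily.

Apply the induction hypothesis to $Y'$. This gives variables $Z'_a$ that approximate the corresponding measures $\nu'_c$. If the support of a has fewer than j elements, let $Z_a$ be the entry of $Z'_a$ for $w=\emptyset$. If the support $\sigma$ of a has exactly j elements, draw

$$Z_a\sim\kappa_\sigma\big(\cdot\mid (Z'_{a|\tau})_{\tau\subsetneq\sigma},\,a\big).$$

Given $Z'$, these draws are made independently for different cells.

*Step 5: Bounding the error.* Fix a cell c with support $\rho$. Let $\sigma_1,\dots,\sigma_K$ be the j-element subsets of $\rho$, so that $0\le K\le2^r$. Let $W=(Y'_\tau)_{\tau\in F_{j-1}(\rho)}$. Note that W determines every $\partial_{\sigma_i}$.

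Let P be the distribution of $\big(W,(\chi_{\sigma_i},Y_{\sigma_i})_{i\le K}\big)$. Define a second distribution Q on the same set as follows. Draw W from its true distribution. Then, independently for each i, draw a uniform cell $a_i\in A$ and a value from $\kappa_{\sigma_i}(\cdot\mid\partial_{\sigma_i},a_i)$.

Since $Y_{\sigma_i}$ determines $\chi_{\sigma_i}$, the chain rule gives the relative entropy

$$
D(P\|Q)=\sum_{i=1}^K\Big[\log t-H(\chi_{\sigma_i}\mid\partial_{\sigma_i})+H(Y_{\sigma_i}\mid\partial_{\sigma_i})-H(Y_{\sigma_i}\mid W,Y_{\sigma_1},\dots,Y_{\sigma_{i-1}})\Big].
$$

The conditioning variables in the last term all belong to $\Gamma_{\sigma_i}$. So (1) and (2) give $D(P\|Q)\le2^{r+1}\eta$. By Pinsker's inequality,

$$\|P-Q\|_1\le\sqrt{2^{r+2}\eta}=\epsilon\,t^{-2^r}.$$

Restrict P and Q to the event that the cell recorded at each nonempty $\tau\in F_j(\rho)$ is $c|\tau$. Multiply both by $t^{|F_j(\rho)|-1}$, which is at most $t^{2^r}$, and project both to the coordinates $(Y_\tau)_{\tau\in F_j(\rho)}$. The two resulting measures are within distance $\epsilon$.

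The first of them is $\nu_c$. The second is obtained from $\nu'_c$ by the following random transformation: draw each $Y_{\sigma_i}$ independently from $\kappa_{\sigma_i}(\cdot\mid\partial_{\sigma_i},c|\sigma_i)$, and project. Since $(c|\sigma_i)|\tau=c|\tau$, Step 4 applies exactly this transformation to $(Z'_{c|\tau})_{\tau\in F_{j-1}(\rho)}$. The distribution of that family is within $(j-1)\epsilon$ of $\nu'_c$, and a random transformation does not increase $\ell_1$-distance. The total error is therefore at most $j\epsilon$. □

**LEMMA 5.3.** *There is a polynomial q, depending only on r, with the following property. Let $n\ge q(m,t,\log(N+1))$, and let B be a guarded template with at most N labels. If B accepts $X_\chi$ with probability at least 1/2, then $A\to B_m$.*

PROOF. Draw $\chi$ conditioned on B accepting $X_\chi$, and then draw a labeling of $X_\chi$ uniformly. For a nonempty point x, let $h(x)$ be the label of its increasing enumeration if x is guarded, and $\bot$ otherwise. Put $Y(x)=(\chi(x),h(x))$, and let $Y(\emptyset)$ be constant.

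This is an r-array of $\lceil\log(t(N+1))\rceil$ bits. Condition (Y2) holds because permuting columns within rows induces isomorphisms between the examples $X_\chi$. Condition (Y3) holds because, after conditioning, any assignment of cells to L points has probability at most $2t^{-L}$. Apply Lemma 5.2 with $\epsilon=1/(2rt)$. This determines q.

Let c be an anchored cell with support $\rho$. On the event in the definition of $\nu_c$, the point $\rho\times\{1\}$ is active and carries c. By Lemma 5.1, it induces the diagram of c, so it is guarded. Hence $\nu_c$ is concentrated on *good* tuples. These are the tuples whose h-components describe a cell of $B_m$ with the diagram of c, together with all its faces.

It follows that $(Z_{c|\tau})_{\tau\subseteq\rho}$ fails to be good with probability at most $r\epsilon=1/(2t)$. By the union bound, some outcome of Z is good for all anchored cells at once. In that outcome, send each cell a to the cell of $B_m$ given by its support and the h-component of $Z_a$. Every cell is a face of an anchored cell, so this map is well defined and preserves diagrams and faces. □

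### 5.4 The learner

**PROOF OF THEOREM B.** Lemmas 5.1 and 5.3 implement the test $A\to B_m$ in polynomial time. Start with A empty, and repeatedly submit $\mathrm{tp}(A)$. Since A stays reduced, this hypothesis is sound and has at most $r!\,Nm^r$ labels. Given a counterexample D, rename its elements into $[m]$. Then $\widehat D\to B_m$ and $\widehat D\not\to A$, so `Absorb`$(A,\widehat D)$ grows A.

This already gives a polynomial-time learner with at most $Nm^r$ counterexamples. To lower the number to N, we *symmetrize* A after each counterexample. For a permutation $\pi$ of $[m]$, let $\pi A$ be A with the names permuted. Since $\pi B_m\cong B_m$, the complex $\pi A$ is also reduced. Absorb $\pi A$ for the transpositions $\pi$, repeatedly, until none of them grows A. A bijective homomorphism of complexes is an isomorphism, so every growth adds a cell. Thus symmetrization takes polynomially many calls.

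At the end, $\pi A\to A$ for every transposition $\pi$. These maps are injective, because $\pi A$ is reduced and $A\to B_m$. Hence the number of cells with support $\sigma$ is a number $c_{|\sigma|}$ that depends only on $|\sigma|$. Since A is reduced, $c_j$ is at most the number of labels of arity j in B. Every counterexample increases $\sum_jc_j$, and this sum is at most N. □

## 6. LOWER BOUNDS

Let the visible schema consist of a binary relation E and unary relations P, *First* and *Last*. We encode a nonempty binary word as a directed E-path, with P marking the ones, and *First* and *Last* marking the ends. Templates can be evaluated on paths by dynamic programming.

We use the following result of Angluin and Kharitonov [4]. If inverting RSA is intractable, then neither nondeterministic finite automata nor Boolean formulas can be predicted in polynomial time with membership queries. In particular, neither class is efficiently PAC learnable with membership queries and polynomial-time evaluable hypotheses.

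**PROOF OF THEOREM C.** *(1)* For $w\in\{0,1\}^{n+1}$, define a template with two kinds of labels. A connected component may be labeled by numbers in $[n]$ that increase along E. Alternatively, it may be labeled by positions of w that increase by exactly one along E and agree with P. This template has $O(n)$ labels.

An example without a directed walk of n edges is accepted for every w. An example with such a walk can be accepted only if the walk spells w. So a membership query tests at most one candidate, and identifying a random w with constant probability takes $\Omega(2^n)$ queries.

*(2a, 2b)* Given an automaton M, define a template whose labels are the transitions of M and two further labels $\top_1$ and $\top_2$, each paired with a one-element block. Impose the following conditions.

- A transition must read the letter given by P. It must leave an initial state at a *First*-element and enter a final state at a *Last*-element.
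- The label $\top_1$ is forbidden at *First*-elements, and $\top_2$ is forbidden at *Last*-elements.
- An edge joins consecutive transitions, or two copies of the same $\top_i$.
- No edge enters a *First*-element or leaves a *Last*-element.

On encoded words, this template agrees with M. A learner as in (2a) would therefore learn automata.

Now add the key constraints stating that every element has at most one successor and at most one predecessor. An example is then positive exactly when it satisfies the keys and the last condition above, and every component containing both markers spells a word accepted by M. So membership queries about arbitrary examples can be answered by membership queries to M. A learner as in (2b) would again learn automata.

*(2c)* Let $\phi(z_1,\dots,z_n)$ be a Boolean formula in negation normal form. Obtain $\phi^+$ by replacing $z_i$ with $u_{2i-2}$ and $\neg z_i$ with $u_{2i-1}$. Let

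$$\psi=\bigwedge_i(u_{2i-2}\vee u_{2i-1})\ \wedge\ \Big(\phi^+\vee\bigvee_i(u_{2i-2}\wedge u_{2i-1})\Big).$$

Take the rules $P(x)\to U_0(x)$ and $E(x,y)\wedge U_i(y)\to U_{i+1}(x)$, for $i<2n-1$. Add one unary predicate for each gate of the monotone formula $\psi$, with rules that evaluate $\psi$ on $U_0(x),\dots,U_{2n-1}(x)$. The program rejects if $\psi$ holds at some *First*-element. It is guarded and has polynomial length.

The program rejects the word $z_1\bar z_1\cdots z_n\bar z_n$ exactly when $\phi(z)=1$. On an arbitrary example, the relations $U_i$ can be computed without knowing $\phi$. The value of $\psi$ at an element is then either independent of $\phi$ or given by one membership query to $\phi$. So a learner as in (2c) would learn Boolean formulas. □

Each key constraint has three variables and is neither guarded nor biconnected. Part (2b) thus shows that bounding the size of the constraints is not enough. Part (2a), with Angluin's simulation of equivalence queries by sampling [3], shows that under the same assumption equivalence queries alone do not suffice.

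## 7. VARIATIONS

### 7.1 PAC learning

**PROOF OF THEOREM D.** For guarded templates, first draw $\lceil(2/\epsilon)\ln(3/\delta)\rceil$ examples, and let m be the largest size of their universes. With probability at least $1-\delta/3$, the examples with more than m elements have total weight at most $\epsilon/2$. For monadic templates, no size bound is needed.

Now draw examples one at a time. Absorb every positive example within the size bound, and in the guarded case symmetrize after each growth. The proofs of Theorems A and B show that at most G examples grow the hypothesis, where $G=O(N^k)$ and $G=N$, respectively. Stop after

$$L=\big\lceil(2/\epsilon)\ln\big(3(G+1)/\delta\big)\big\rceil$$

consecutive examples that cause no growth. This takes at most $(G+1)L$ examples, and no hypothesis is ever evaluated.

Hypotheses are sound, so they err only on positive examples. By Lemma 3.1, every misclassified example within the size bound causes growth. If these examples have weight greater than $\epsilon/2$, the current hypothesis survives L draws with probability at most $\delta/(3(G+1))$. There are at most $G+1$ hypotheses. Allowing a further $\delta/3$ for errors in the tests completes the proof. □

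### 7.2 Horn constraints

Call a guarded constraint *Horn* if its quantifier-free part $\psi$ is a clause with at most one positive hidden atom. Guarded Datalog rules have this form. For such goals, the hypotheses can also be made easy to evaluate.

**PROPOSITION 7.1.** *Suppose that the goal is given by guarded Horn constraints whose template B from Lemma 2.1 has at most N labels. Then Theorem B and the guarded case of Theorem D also hold with sound, polynomial-time evaluable hypotheses in place of templates.*

PROOF. Call D *locally consistent* with a template if each guarded tuple $\mathbf a$ can be given a nonempty set $\Lambda(\mathbf a)$ of labels with visible part $D[\mathbf a]$, such that

$$\Lambda(\mathbf a\circ f)=\{b|f : b\in\Lambda(\mathbf a)\}.$$

This can be decided in polynomial time by repeatedly discarding unsupported labels. Use as the hypothesis the set of examples that are locally consistent with $\mathrm{tp}(A)$. It contains every example that $\mathrm{tp}(A)$ accepts.

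If D is locally consistent with $\mathrm{tp}(A)$, then it is locally consistent with B, through the map of labels induced by $A\to B_m$. Replace each resulting set $\Lambda(\mathbf a)$ by the intersection of its members. The intersection satisfies the Horn constraints, and intersection commutes with restriction. So we obtain a labeling, and B accepts D. The new hypothesis thus lies between $\mathrm{tp}(A)$ and the goal, and every example on which it errs is also an error of $\mathrm{tp}(A)$. □

## 8. CONCLUDING REMARKS

We have shown that mappings with hidden relations can be learned in time polynomial in their number of labels, when the constraints are guarded, or are biconnected and of bounded size with unary hidden relations. Nondeterminism is not an obstacle here, because queries about arbitrary databases can test whether parts of different examples may share a hidden state.

Three questions remain open. First, the hypotheses of Theorem B grow with m and are exact only up to size m. We do not know whether guarded templates can be identified efficiently on all examples with a number of equivalence queries polynomial in N alone. The example at the start of Section 5 shows that such a learner would have to risk unsound hypotheses. Second, it is open whether our tests can be derandomized with polynomial dependence on N. Third, a natural common extension of our two classes is frontier-guarded disjunctive Datalog, which captures ontology-mediated queries over the guarded fragment [5]. The example $X_\chi$ can contain unintended matches of such rules, so a different test would be needed.

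## 9. REFERENCES

[1] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 11, 1981.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.

[3] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

[4] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2), 1995.

[5] M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.*, 39(4), 2014.

[6] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

[7] B. ten Cate and V. Dalmau. Conjunctive queries: Unique characterizations and exact learnability. In *ICDT*, 2021.

[8] B. ten Cate, V. Dalmau, and P. G. Kolaitis. Learning schema mappings. In *ICDT*, 2012.

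[9] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Inf. Process. Lett.*, 183, 2024.

[10] B. ten Cate, P. G. Kolaitis, K. Qian, and W.-C. Tan. Active learning of GAV schema mappings. In *PODS*, 2018.

[11] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM J. Comput.*, 28(1), 1998.

[12] Y. Ishigami. A simple regularization of hypergraphs. Preprint, 2006.

[13] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *J. Mach. Learn. Res.*, 18, 2018.

[14] G. Kun. Constraints, MMSNP and expander relational structures. *Combinatorica*, 33, 2013.

[15] N. Labai and J. A. Makowsky. On the exact learnability of graph parameters: The case of partition functions. In *MFCS*, 2016.

[16] S. Muggleton and W. Buntine. Machine invention of first-order predicates by inverting resolution. In *ICML*, 1988.

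[17] J. Oncina and P. García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, 1992.

[18] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[19] Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theor. Comput. Sci.*, 76, 1990.

[20] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida. Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333, 2026.

[21] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 1(1), 2006.

[22] L. G. Valiant. A theory of the learnable. *Commun. ACM*, 27(11), 1984.
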